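\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{hypothesis}[thm]{Hypothesis}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exponential cost of an outlier for Wishart matrices\\ with correlated entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z=n^{-1}\sum_{p\le m}X_pX_p^T$, where the $X_p$ are i.i.d.\ centered isotropic vectors in $\R^n$ and $m/n\to c\ge1$. Assuming only a weak law of large numbers for their quadratic forms, we determine the upper tail of the largest eigenvalue at speed $n$, through a dimension dependent variational formula. Under a Poincar\'e inequality we also determine it at every speed from $\sqrt n$ to $o(n)$. For log-concave vectors, we deduce that small fixed deviations of the spectrum from the Marchenko--Pastur support have exactly the Gaussian exponent if and only if the marginals are uniformly sub-Gaussian up to the moment of order $n$.
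\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_m$ be independent copies of a centered isotropic vector $X\in\R^n$, and form the Wishart matrix
\[
Z=\frac1n\sum_{p=1}^m X_pX_p^T .
\]
Suppose that $m/n\to c\ge1$. For i.i.d.\ entries, the empirical spectral measure $\mu_Z$ converges to the Marchenko--Pastur law \cite{MP}
\[
\mu_c(dt)=\frac{\sqrt{(\lambda_+-t)(t-\lambda_-)}}{2\pi t}\,1_{[\lambda_-,\lambda_+]}(t)\,dt,\qquad \lambda_\pm=(\sqrt c\pm1)^2 .
\]
Pajor and Pastur \cite{PP} obtained the same limit for log-concave $X$, and weak concentration of the quadratic forms of $X$ is in fact sufficient, see Yaskov \cite{Ya}.

Guionnet and Richard \cite{GR} showed that the spectrum itself converges almost surely to $[\lambda_-,\lambda_+]$. They assume that $X$ is exchangeable and uniformly log-concave, and that $n^{-1}\Var|X|^2$ and $cn-m$ converge. The typical behaviour of the edges is now known much more generally. Chafa\"\i\ and Tikhomirov \cite{CT} proved their convergence in probability under tail conditions on projections. Rigidity was proved for log-concave vectors by Bao and Xu \cite{BX}, and under optimal concentration of quadratic forms in \cite{FMPW}. Under this last assumption, the Tracy--Widom law was recently established in \cite{CL,MFM}. These results, like the bounds of \cite{ALPT}, do not identify the exponential order of the probability of an outlier.

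In this article we compute that order. For Gaussian entries, an outlier at $x>0$ has probability $e^{-nI_G(x)+o(n)}$, see \cite{MV,KP}, where
\[
I_G(x)=\Big|\int_{\lambda_\pm}^x\frac{\sqrt{(t-\lambda_-)(t-\lambda_+)}}{2t}\,dt\Big|
\]
and the integral starts at the edge nearest to $x$. Guionnet and Husson \cite{GH} extended the result for the largest eigenvalue to independent sharp sub-Gaussian entries, and Husson and McKenna \cite{HM} allowed a population covariance. For Wigner matrices, heavier tails were treated by Augeri \cite{Au}, and general sub-Gaussian entries in \cite{AGH} and by Cook, Ducatez and Guionnet \cite{CDG}. The last paper is the closest to ours. It gives a dimension dependent variational formula and shows that the rate is Gaussian near the edge. All these works start from a matrix with independent entries. Here the entries of $X$ need no independence or symmetry, and our first theorem needs no moment beyond the second.

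\subsection{Statement of the results}

The law of $X$ may depend on $n$ in an arbitrary way. For $\theta$ in the unit sphere $S^{n-1}$ we write $\xi_\theta=\ip X\theta$.

\begin{hypothesis}\label{H1}
$\E X=0$, $\E XX^T=I_n$, and $m/n\to c\in[1,\infty)$.
\end{hypothesis}

\begin{hypothesis}\label{H2}
$\sup_{\|A\|\le1}\E|X^TAX-\Tr A|=o(n)$, where $A$ ranges over complex $n\times n$ matrices.
\end{hypothesis}

This is the $L^1$ form of the condition in \cite{Ya}. It holds for i.i.d.\ entries with any fixed centered law of variance one. It also holds for all isotropic log-concave vectors, since their Poincar\'e constant is $O(\log n)$ \cite{Kl}.

For $x>\lambda_+$, $R\in[0,1]$ and a truncation level $M$, put
\begin{gather*}
J_x(R)=\frac12\int_0^R\Big(x-\frac1t-\frac c{1-t}\Big)_+dt,\\
\ell_\theta(\beta)=c\log\E e^{\frac\beta2(\xi_\theta^2\wedge M)},\qquad
h_\theta(a)=\sup_{\beta\ge0}\Big\{\frac{\beta a}2-\ell_\theta(\beta)\Big\}.
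\end{gather*}
Thus $h_\theta$ is the Cram\'er rate function of one truncated marginal. For $w\in\R^n$ let
\begin{equation}\label{defI}
I(x,w)=\min_{\theta\in S^{n-1},\ R\in[0,1]}\Big\{J_x(R)+h_\theta\big((1-R)(x-\ip\theta w^2)\big)\Big\}.
\end{equation}
The minimum exists by lower semicontinuity. We shall see that $J_x(1)=I_G(x)$, so that $0\le I(x,w)\le I_G(x)$. Finally, for $\omega\in S^{k-1}$ set $W_\omega=n^{-1/2}\sum_{p\le k}\omega_pX_p$, and define
\[
\mathcal I_n^{\eps,M}(x)=-\frac1n\log\sup_{\omega\in S^{k-1}}\E\,e^{-nI(x,W_\omega)},\qquad k=\lfloor\eps n\rfloor .
\]
This quantity involves only the one-dimensional marginals of $X$ and the law of a single weighted sum of copies of $X$.

\begin{thm}\label{thmLD}
Assume Hypotheses \ref{H1} and \ref{H2}, and let $x>\lambda_+$, $\delta>0$. For all $0<\eps<\eps_0(x,\delta,c)$, all $M\ge M_0(x,\delta,c,\eps)$ and all large $n$,
\[
\frac1n\log\PP(\lmax(Z)\ge x+\delta)-\delta\ \le\ -\mathcal I_n^{\eps,M}(x)\ \le\ \frac1n\log\PP(\lmax(Z)\ge x-\delta)+\delta .
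\]
\end{thm}

By monotonicity in $x$ it follows that, for all but countably many $x>\lambda_+$,
\[
\limsup_{n\to\infty}-\frac1n\log\PP(\lmax(Z)\ge x)=\lim_{\eps\to0}\lim_{M\to\infty}\limsup_{n\to\infty}\mathcal I_n^{\eps,M}(x)\le I_G(x),
\]
and likewise with $\liminf$. The limit in $n$ need not exist, since the laws in different dimensions are unrelated. Section \ref{secex} evaluates the formula in examples.

The rate at speed $n$ can vanish, even for log-concave vectors. The slower speeds are described under the following assumption, which implies Hypothesis \ref{H2} for isotropic $X$.

\begin{hypothesis}\label{H3}
There is $C_P$, independent of $n$, such that $\Var f(X)\le C_P\,\E|\nabla f(X)|^2$ for all locally Lipschitz $f$.
\end{hypothesis}

By the recent solution of the Kannan--Lov\'asz--Simonovits conjecture, see \cite[Theorem 1.1]{BKL}, all isotropic log-concave vectors satisfy it. Our proofs do not use this fact. Let
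\[
s(x)=\tfrac12\big(x+1-c+\sqrt{(x-\lambda_-)(x-\lambda_+)}\big).
\]

\begin{thm}\label{thmslow}
Assume Hypotheses \ref{H1} and \ref{H3}. Let $\sqrt n\le v_n=o(n)$, $k=\lceil v_n\rceil$, and $\pi_n(s)=\sup_{\omega\in S^{k-1}}\PP(|W_\omega|^2\ge s)$. For all $x>\lambda_+$ and $\delta,L>0$, and all large $n$,
\[
\tfrac12\,\pi_n(s(x)+\delta)\le\PP(\lmax(Z)\ge x)\le e^{\delta v_n}\pi_n(s(x)-\delta)+e^{-Lv_n}.
\]
\end{thm}

From Theorem \ref{thmLD} we deduce a sharp form of the convergence of the support. Let $d_n$ be the Hausdorff distance between the spectrum of $Z$ and $[\lambda_-,\lambda_+]$, and let
\[
b_n=\sup_{\theta\in S^{n-1}}\ \sup_{2\le p\le n}\ p^{-1/2}\|\xi_\theta\|_{L^p}.
\]

\begin{thm}\label{thmsupp}
Assume Hypothesis \ref{H1} and that $X$ is log-concave.
\begin{enumerate}
\item If $b=\sup_nb_n<\infty$, there is $t_0=t_0(b,c)>0$ such that
\[
\lim_{n\to\infty}\frac1n\log\PP(d_n\ge t)=-I_G(\lambda_++t)\qquad\text{for all }0<t<t_0 .
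\]
\item If $\sup_nb_n=\infty$, then $\limsup_n\frac1n\log\PP(d_n\ge t)=0$ for all $t>0$.
\end{enumerate}
\end{thm}

Uniformly log-concave vectors have sub-Gaussian marginals. The first part therefore covers the setting of \cite{GR}, and gives the almost sure convergence of the support by the Borel--Cantelli lemma. The exponent is of order $t^{3/2}$, whereas concentration of the operator norm gives order $t^2$. The restriction to small $t$ cannot be removed, see Section \ref{secex}. At the lower edge we prove only the one-sided estimate that Theorem \ref{thmsupp} requires.

\subsection{Strategy of the proof}

As in \cite{GH}, we tilt the law by an integral of $\exp(\frac n2\ip y{Zy})$ over $y$. As in \cite{CDG}, we restrict this integral according to the localized part of the eigenvector. Dependence raises three difficulties.

First, there is no preferred basis in which to define localization. We show in Theorem \ref{thmdir} that there are $e^{o(n)}$ directions such that every marginal almost orthogonal to all of them is almost Gaussian. They replace the coordinate vectors.

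Second, a few columns can be atypical in a way that no fixed marginal detects. We set aside $\eps n$ columns, and a net argument shows that they act only through one vector $W_\omega$.

Third, the lower bound needs a tilt under which $\lmax$ is near $x$. In \cite{CDG} it is found by concentration and continuity, but here $\lmax$ need not concentrate. We move along a path of tilts and use a differential inequality of Margulis--Russo type, based on the fact that only boundedly many columns can be responsible for a jump of $\lmax$.

\section{A few useful results}

Hypotheses \ref{H1} and \ref{H2} are in force from now on. We write $G$ for a standard Gaussian variable and $\gamma$ for a standard Gaussian vector in $\R^n$, both independent of everything else.

For $x>0$ outside $[\lambda_-,\lambda_+]$, let $\sigma=1$ if $x>\lambda_+$ and $\sigma=-1$ otherwise, and put
\begin{gather*}
g=g(x)=\int\frac{\mu_c(dt)}{|x-t|},\qquad U(x)=\int\log|x-t|\,\mu_c(dt),\\
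\varphi_x(R)=\tfrac12\big(c\log(1-\sigma R)-\log R+\sigma xR\big).
\end{gather*}
By the equation for the Stieltjes transform of $\mu_c$, $g$ is the smaller of the two positive roots $g<\tilde g$ of
\begin{equation}\label{roots}
x=\frac\sigma R+\frac c{1-\sigma R}.
\end{equation}
They satisfy $\tilde g-g=\sqrt{(x-\lambda_-)(x-\lambda_+)}/x$. The function $\varphi_x$ increases on $[g,\tilde g]$ and decreases elsewhere. Moreover
\begin{equation}\label{ident}
\varphi_x(g)=\tfrac12(1+U(x)),\qquad \varphi_x(\tilde g)-\varphi_x(g)=I_G(x).
\end{equation}
Indeed, in each identity both sides have the same derivative in $x$. The first holds in the limit $x\to\sigma\infty$, and the second at the edge.

When $\sigma=1$ we have $\tilde g<1$ and $s(x)=1/g$. The function $J_x$ then equals $0$ on $[0,g]$, $\varphi_x-\varphi_x(g)$ on $[g,\tilde g]$, and $I_G(x)$ on $[\tilde g,1]$. We also record that, for $R\ge0$ with $\sigma R<1$,
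\begin{equation}\label{gauss}
\E e^{\frac\sigma2(t+\sqrt RG)^2}=(1-\sigma R)^{-1/2}\exp\frac{\sigma t^2}{2(1-\sigma R)} .
\end{equation}

Let $\tilde X_p=X_p1_{|X_p|^2\le2n}$ and $\tilde Z=n^{-1}\sum_p\tilde X_p\tilde X_p^T$, and let $d_K$ be the Kolmogorov distance. Lemma \ref{lemsuper} in the Appendix provides a sequence $\kappa_n\to0$ such that
\begin{equation}\label{Omega}
\Omega_n=\big\{d_K(\mu_{\tilde Z},\mu_c)\le\kappa_n,\ \#\{p:|X_p|^2>2n\}\le\kappa_nn\big\}
\quad\text{satisfies}\quad\tfrac1n\log\PP(\Omega_n^c)\to-\infty .
\end{equation}

\begin{thm}\label{thmdir}
There are finite sets $\mathcal N_n\subset S^{n-1}$, with $\log|\mathcal N_n|=o(n)$, such that the seminorm $\|v\|_*=\max_{a\in\mathcal N_n}|\ip av|$ has the following property. Suppose that $\theta_n\in S^{n-1}$, $|v_n|$ is bounded, $\|v_n\|_*\to0$ and $\ip{\theta_n}{v_n}\to0$. Then the bounded Lipschitz distance between the laws of $(\xi_{\theta_n},\ip X{v_n})$ and $(\xi_{\theta_n},|v_n|G)$ tends to zero.
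\end{thm}

\begin{proof}
Let $\chi(y)=\E e^{i\ip Xy}$ and
\[
\Psi(y)=\nabla\chi(y)+y\chi(y)=\E[(iX+y)e^{i\ip Xy}].
\]
We show that $\Psi$ takes essentially $e^{o(n)}$ values. This is a low complexity property of a gradient, in the spirit of \cite{CD,El}.

Bessel's inequality gives $|\E XF|\le\|F\|_{L^2}$ for every scalar random variable $F$. Hence $|\nabla\chi|\le1$ and $|\Psi(y)|\le1+|y|$. The Jacobian of $\Psi$ is $-H(y)+y\nabla\chi(y)^T$, where $H(y)=\E[(XX^T-I)e^{i\ip Xy}]$. The operator norm of $H(y)$ is at most $2$. By duality and Hypothesis \ref{H2}, its trace norm is $o(n)$. So $\sup_y\|H(y)\|_{HS}^2=o(n)$.

Fix $K,L>0$, and for $|y|\le L$ let $y'=y+K\gamma/\sqrt n$. The Gaussian Poincar\'e inequality gives $\E|\Psi(y')-\E\Psi(y')|^2=o(1)$. Integrating over $\gamma$ first,
\[
\E\Psi(y')=\E\Big[\big(i(1+K^2/n)X+y\big)e^{i\ip Xy}e^{-K^2|X|^2/2n}\Big]=e^{-K^2/2}\Psi(y)+o(1)
\]
in Euclidean norm, by Bessel's inequality and because $|X|^2/n\to1$ in probability. Both estimates are uniform over $|y|\le L$.

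Now let $|y_1|,\dots,|y_N|\le L$, with the $\Psi(y_j)$ at mutual distances at least a fixed $\kappa>0$. The sets $D_j=\{y:|e^{K^2/2}\Psi(y)-\Psi(y_j)|<\kappa/2\}$ are disjoint, and $\PP(y_j+K\gamma/\sqrt n\in D_j)\ge1/2$ for large $n$. As in the proof of the dual Sudakov inequality, the Cauchy--Schwarz inequality applied to the Gaussian shift gives
\[
\PP(K\gamma/\sqrt n\in D_j)\ge\tfrac14e^{-nL^2/K^2}.
\]
Thus $N\le4e^{nL^2/K^2}$ for large $n$. Since $K$ is arbitrary, $N\le e^{o(n)}$.

Consequently, if $L_n\to\infty$ slowly enough, the set $\{\Psi(y):|y|\le L_n\}$ contains a $1/L_n$-net of size $e^{o(n)}$. Let $\mathcal N_n$ consist of one arbitrary unit vector and of the normalized nonzero real and imaginary parts of the points of this net. Then, for $|y|\le L_n$,
\[
|\Psi(y)\cdot v|\le2(1+|y|)\|v\|_*+|v|/L_n .
\]
The gradient of $e^{|y|^2/2}\chi(y)$ is $e^{|y|^2/2}\Psi(y)$. Integrating it from $s\theta_n$ to $s\theta_n+tv_n$ gives, for all real $s,t$,
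\[
\chi(s\theta_n+tv_n)-\chi(s\theta_n)e^{-t^2|v_n|^2/2}\to0 .
\]
Both sequences of laws are tight, so L\'evy's theorem along subsequences concludes the proof.
\end{proof}

Since the sequences in Theorem \ref{thmdir} are arbitrary, the convergence is uniform over all $\theta$ and bounded $v$ for which $\|v\|_*+|\ip\theta v|$ is below a given null sequence.

Fix $\eta_n\to0$ with $\eta_n^{-2}\log(|\mathcal N_n|/\eta_n)=o(n)$. A unit vector $u$ is said to have \emph{type} $(r,\theta)\in[0,1]\times S^{n-1}$ if
\[
\|u-r\theta\|_*\le2\eta_n\quad\text{and}\quad|\ip u\theta-r|\le\eta_n .
\]

\begin{lemma}\label{lemtype}
For each $w\in\R^n$ there is a set $\mathcal T(w)$, of size $e^{o(n)}$ uniformly in $w$, such that every unit vector $u$ has a type $(r,\theta)\in\mathcal T(w)$ with $|\ip{u-r\theta}w|\le\eta_n|w|$.
\end{lemma}

\begin{proof}
Start with a one-dimensional subspace $V$ containing $w$, and let $P_V$ be the orthogonal projection onto $V$. As long as some $a\in\mathcal N_n$ has $|\ip a{u-P_Vu}|>\eta_n$, replace $V$ by $V+\R a$. Each step increases $|P_Vu|^2$ by at least $\eta_n^2$, so there are at most $\eta_n^{-2}$ steps. Then approximate $P_Vu$ by a point $r\theta$, $\theta\in V$, of a fixed $\eta_n$-net of the unit ball of $V$. This pair has the required properties, and there are at most $(|\mathcal N_n|+1)^{\eta_n^{-2}}(3/\eta_n)^{1+\eta_n^{-2}}$ possible outcomes.
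\end{proof}

We next place a Gaussian cloud around a vector $u$. Let $d$ be the distance from $x$ to $[\lambda_-,\lambda_+]$, and set
\[
f(t)=\frac1{\max(|x-t|,d)},\qquad\Sigma=f(\tilde Z),\qquad\zeta=n^{-1/2}\Sigma^{1/2}\gamma .
\]
The functions $f(t)$ and $tf(t)$ are bounded on $[0,\infty)$. The bound $\Tr\tilde Z\le2m$ makes $\log f$ uniformly integrable under $\mu_{\tilde Z}$. Hence, uniformly on $\Omega_n$,
\begin{equation}\label{traces}
\tfrac1n\Tr\Sigma\to g,\qquad\tfrac1n\Tr\tilde Z\Sigma\to xg-\sigma,\qquad\tfrac1n\log\det\Sigma\to-U(x).
\end{equation}
If $0\preceq B\preceq\tilde Z$, then $\|\Sigma^{1/2}B\Sigma^{1/2}\|\le\sup_{t\ge0}tf(t)$. So if $\tau$ and $\ip u{Bu}$ are bounded, the vector $y=\tau u+\zeta$ satisfies
\begin{equation}\label{quad}
\E_\gamma\ip y{By}=\tau^2\ip u{Bu}+\tfrac1n\Tr B\Sigma,\qquad\Var_\gamma\ip y{By}=O(1/n).
\end{equation}

\begin{lemma}\label{lemvol}
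Fix $x$ as above, $\tau_0>0$, and a bounded Lipschitz function $\psi:\R\to(0,\infty)$. Let $0\le k<m$ and freeze $X_1,\dots,X_k$. Let $(r,\theta)$, $\tau\in[0,\tau_0]$ and $T\in\R$ be deterministic, and put $R=g+\tau^2(1-r^2)$. Let $\mathcal E\subset\Omega_n$ be an event on which some unit vector $u$ of type $(r,\theta)$ satisfies
\begin{equation}\label{cond}
\PP_\gamma\Big(\frac1n\sum_{p>k}\log\psi(\ip{\tilde X_p}{\tau u+\zeta})\ge T\Big)\ge\frac34 .
\end{equation}
Then, uniformly in $k,r,\theta,\tau,T$ and the frozen columns,
\[
\frac1n\log\PP(\mathcal E\mid X_1,\dots,X_k)\le\frac{\log R+U(x)}2-T+\frac{m-k}n\log\E\psi(\tau r\xi_\theta+\sqrt RG)+o(1).
\]
\end{lemma}

\begin{proof}
For a sequence $\eta_n'\to0$ define
\begin{gather*}
\mathcal G=\{v:\|v\|_*+|\ip v\theta|+||v|^2-R|\le\eta_n'\},\\
\Xi=\int_{\mathcal G}\prod_{p>k}\psi(\ip{\tilde X_p}{\tau r\theta+v})\,dv .
\end{gather*}
The volume of $\mathcal G$ is at most $(2\pi eR/n)^{n/2}e^{o(n)}$. By tightness, $\E\psi(\tau r\xi_\theta+\sqrt RG)$ is bounded away from zero. Theorem \ref{thmdir} and $\PP(\tilde X_p\ne X_p)\to0$ therefore give
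\[
\E\,\Xi\le(2\pi eR/n)^{n/2}\big(\E\psi(\tau r\xi_\theta+\sqrt RG)\big)^{m-k}e^{o(n)}.
\]

On $\mathcal E$, consider $v=\tau(u-r\theta)+\zeta$. Since $\|\Sigma\|\le1/d$ and $\log|\mathcal N_n|=o(n)$, we have $\E_\gamma\|\zeta\|_*=o(1)$. By \eqref{traces} and Chebyshev's inequality, $\PP_\gamma(v\in\mathcal G)\to1$ uniformly, provided $\eta_n'\to0$ slowly enough. So with $\PP_\gamma$-probability at least $1/2$, we have $v\in\mathcal G$, the inequality inside \eqref{cond} holds, and $|\gamma|^2\ge n-n^{2/3}$. At such points the density of $v$ is at most $(n/2\pi e)^{n/2}e^{nU(x)/2+o(n)}$, by \eqref{traces}. Hence, on $\mathcal E$,
\[
\Xi\ge(2\pi e/n)^{n/2}e^{nT-nU(x)/2-o(n)}.
\]
Markov's inequality concludes the proof.
\end{proof}

\section{Deviations of the largest eigenvalue}

In the first two subsections we prove Theorem \ref{thmLD} with $\delta$ replaced by a constant multiple of $\delta$, which is sufficient. We fix $x>\lambda_+$ and write $k=\lfloor\eps n\rfloor$ and $Z'=n^{-1}\sum_{p>k}X_pX_p^T$.

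\subsection{The upper bound}

\emph{Step 1: the exceptional columns.} Choose $\kappa\in(0,1/4]$ with $(1-2\kappa)(x+3\delta)\ge x+2\delta$. Let $\mathcal W$ be a $\kappa$-net of $S^{k-1}$ of size at most $(3/\kappa)^k$. Take $\eps$ so small that $4\eps\le d\delta$ and $\binom mk|\mathcal W|\le e^{\delta n}$ for large $n$.

Suppose that $\Omega_n$ holds and that $\ip u{Zu}\ge x+3\delta$ for a unit vector $u$. Choose a set of $k$ indices containing all $p$ with $|X_p|^2>2n$ and the $\lfloor k/2\rfloor$ indices with largest $|\ip{X_p}u|$. At the price of a factor $\binom mk$ in probability, we may assume that this set is $\{1,\dots,k\}$. Some $\omega\in\mathcal W$ then satisfies
\[
\ip u{W_\omega}^2\ge\frac{1-2\kappa}n\sum_{p\le k}\ip{X_p}u^2 .
\]
At the price of a factor $|\mathcal W|$ we fix $\omega$. We freeze $X_1,\dots,X_k$ and write $w=W_\omega$.

We claim that the conditional probability of the event just described is at most
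\begin{equation}\label{claim}
\exp\big(-nI(x,w)+2\delta n+o(n)\big),
\end{equation}
uniformly in the frozen columns. Together with \eqref{Omega} and $\mathcal I_n^{\eps,M}\le I_G$, this gives, for large $n$,
\[
\PP(\lmax(Z)\ge x+3\delta)\le\exp\big(-n\mathcal I_n^{\eps,M}(x)+4\delta n\big),
\]
which is the upper bound.

If $|w|^2\ge x$, then $I(x,w)=0$ and \eqref{claim} is trivial. So assume $|w|^2<x$. Then $\sum_{p\le k}\ip{X_p}u^2\le2xn$ and $\ip uw^2+\ip u{Z'u}\ge x+2\delta$. By Lemma \ref{lemtype} we may also fix the type $(r,\theta)\in\mathcal T(w)$ of $u$. With $s=\ip\theta w^2$, we have for large $n$
\begin{equation}\label{reduced}
\ip u{Z'u}\ge x+\delta-r^2s,\qquad\max_{p>k}\ip{X_p}u^2\le\frac{5x}\eps,\qquad\max_{p>k}|X_p|^2\le2n .
\end{equation}

\emph{Step 2: the first moment bound.} Let $\tau_0=\sqrt{2I_G(x)/\delta}$. Consider $\tau\in[0,\tau_0]$ such that $R=g+\tau^2(1-r^2)\le\tilde g$, and put $y=\tau u+\zeta$. We have $Z'\preceq\tilde Z$ and $n^{-1}\Tr(\tilde Z-Z')\Sigma\le2\eps/d\le\delta/2$. By \eqref{traces} and \eqref{quad}, with $\PP_\gamma$-probability tending to one,
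\[
\ip y{Z'y}\ge\tau^2(x+\delta-r^2s)+xg-1-\delta .
\]
By \eqref{reduced}, $\E_\gamma\ip{X_p}y^4\le C(x,\delta,c,\eps)$ for $p>k$. Also $t^2-t^2\wedge M'\le t^4/M'$. Markov's inequality thus shows that, for a large constant $M'=M'(x,\delta,c,\eps)$, condition \eqref{cond} holds with
\[
\psi(t)=e^{(t^2\wedge M')/2},\qquad T=\tfrac12\big(\tau^2(x+\delta-r^2s)+xg-1\big)-\delta .
\]

Set $\beta=\tau^2r^2/(1-R)$ and $a=(1-R)(x-s)$. Using \eqref{gauss} on $\{\xi_\theta^2\le M\}$, and $\PP(\xi_\theta^2>M)\le1/M$, we get
\[
1\le\E\psi(\tau r\xi_\theta+\sqrt RG)\le(1-R)^{-1/2}e^{\ell_\theta(\beta)/c}\big(1+e^{M'/2}/M\big).
\]
Take $M\ge ce^{M'/2}/\delta$. Note that $\tau^2+g=R+\tau^2r^2$ and $\tau^2r^2(x-s)=\beta a$. By Lemma \ref{lemvol} and \eqref{ident}, $n^{-1}$ times the logarithm of the conditional probability is at most
\begin{equation}\label{expo}
-\Big[J_x(R)+\Big(\frac{\beta a}2-\ell_\theta(\beta)\Big)+\frac{\delta\tau^2}2\Big]+2\delta+o(1).
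\end{equation}

\emph{Step 3: the choice of $\tau$.} The numbers $R,\beta,a$ are continuous functions of $\tau$. Increase $\tau$ from $0$, and stop as soon as
\[
\tau=\tau_0,\qquad\text{or}\qquad R=\tilde g,\qquad\text{or}\qquad\ell_\theta'(\beta)\ge a/2 .
\]
At that point either $\beta=0$ or $\ell_\theta'(\beta)\le a/2$. Since $\ell_\theta$ is convex and vanishes at $0$, all three terms in the bracket of \eqref{expo} are nonnegative. In the first two cases the bracket is therefore at least $I_G(x)\ge I(x,w)$. In the third case $\beta$ attains the supremum defining $h_\theta(a)$, so the bracket is at least $J_x(R)+h_\theta(a)\ge I(x,w)$. This proves \eqref{claim}. \qed

\subsection{The lower bound}

Let $C_0=2c+3$, and assume that $C_0\delta\le1/2$ and $x-2\delta>\lambda_+$. For a deterministic $w$ put $Y=ww^T+Z'$. We prove that, for large $n$ and uniformly in $w$,
\begin{equation}\label{lower}
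p_w:=\PP(\lmax(Y)\ge x-2\delta)\ge\exp\big(-nI(x,w)-(C_0+1)\delta n\big).
\end{equation}
This suffices, because $Z\succeq W_\omega W_\omega^T+Z'$ and $W_\omega$ is independent of $Z'$. We may assume $|w|^2<x$, as otherwise $p_w=1$.

Choose $R_1\in(\tilde g,1)$ with $\varphi_x(R_1)-\varphi_x(g)\le-1$, and $\rho_1>0$ with $\delta^2\rho_1^2/2=I_G(x)+1$. Take $\eps<1/2$ so small that
\begin{equation}\label{epssmall}
\eps\big(\log(x/\delta)+c|\log(1-R_1)|+x\rho_1^2\big)\le\delta .
\end{equation}
The level $M$ is arbitrary but fixed.

\emph{Step 1: a path of parameters.} We define a direction $\theta$, a path of pairs $(R,\rho)$, and a cost $\Phi$ along it.

If $I(x,w)=I_G(x)$, take any $\theta$ and the segment from $(0,0)$ to $(R_1,0)$. Otherwise let $(\theta,R_*)$ be a minimizer in \eqref{defI}. Then $R_*<\tilde g$. We may take $R_*\ge g$, because $J_x$ vanishes on $[0,g]$ and $h_\theta$ is nondecreasing. The path then goes from $(0,0)$ to $(R_*,0)$, and from there to $(R_*,\rho_1)$. In both cases let $s=\ip\theta w^2$ and
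\[
\Phi(R,0)=\varphi_x(R\vee g)-\varphi_x(g),\qquad\Phi(R_*,\rho)=I(x,w)-\delta^2\rho^2/2\quad(\rho>0).
\]
Thus $\Phi\le I(x,w)$ along the path, and $\Phi\le-1$ at its end.

\emph{Step 2: the tilted laws.} Let $\nu$ be the law of $v=\gamma/\sqrt n$ conditioned on
\[
\|v\|_*+|\ip v\theta|+|\ip vw|+||v|^2-1|\le\eta_n',
\]
where $\eta_n'\to0$ so slowly that this event has probability at least $1/2$. With $y=\rho\theta+\sqrt Rv$, define a probability density with respect to the law of $X$ by
\[
q_{R,\rho,v}(X)=\mathcal Z_{R,\rho,v}^{-1}\,1_{\{|\xi_\theta|\le K,\ |\ip Xv|\le K\}}\,e^{\ip Xy^2/2}.
\]
Under $\QQ_{R,\rho}$, we draw $v$ from $\nu$, and then the columns $X_p$, $p>k$, independently with this density.

Put $\beta=\rho^2/(1-R)$. We can choose $K$, independent of $n$ and $w$, such that for large $n$, all $R\le R_1$, $\rho\le\rho_1$ and all $v$ in the support of $\nu$,
\begin{equation}\label{norm}
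\log\mathcal Z_{R,\rho,v}\ge-\tfrac12\log(1-R)+\ell_\theta(\beta)/c-\delta\ge-\delta .
\end{equation}
Indeed, $\beta$ is bounded, so by Chebyshev's inequality there is a constant $K_1$ with
\[
\E1_{|\xi_\theta|\le K_1}e^{\beta\xi_\theta^2/2}\ge(1-\delta/4)e^{\ell_\theta(\beta)/c}.
\]
Choose $K\ge K_1+1$ such that restricting \eqref{gauss} to $|G|\le K-1$ loses at most a factor $1-\delta/4$, for all $|t|\le\rho_1K_1$ and $R\le R_1$. Then \eqref{norm} follows from Theorem \ref{thmdir}, applied with a Lipschitz cutoff between the squares $[-K+1,K-1]^2$ and $[-K,K]^2$. In particular the densities $q_{R,\rho,v}$ are uniformly bounded.

\emph{Step 3: the likelihood ratio.} Let $Y^-=Y-X_mX_m^T/n$, and let $Y'$ be either $Y$ or $Y^-$. Let $\mathcal A$ be an event determined by $Y'$ on which $\lmax(Y')\le x-\delta$. We claim that, for large $n$, at all points of the path with $R>0$,
\begin{equation}\label{LR}
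\QQ_{R,\rho}(\mathcal A)\le e^{n(\Phi(R,\rho)+C_0\delta)}\PP(\mathcal A)+e^{-n}.
\end{equation}

By the rank inequality, $d_K(\mu_{Y'},\mu_c)\le2\eps$ on $\Omega_n$. By \eqref{Omega} and the boundedness of the densities, this inequality fails with $\QQ_{R,\rho}$-probability at most $e^{-n}$. It remains to bound the likelihood ratio on $\mathcal A$ when it holds.

Let $z=x$ if $R\ge g$. If $R<g$, in which case $\rho=0$, let $z=1/R+c/(1-R)>x$, so that $g(z)=R$. In both cases $zR$ is bounded, and $D=z-Y'\succeq\delta I_n$. The function $\log(z-t)$ has variation at most $\log(x/\delta)$ on $[0,x-\delta]$, whence
\[
\tfrac1n\log\det D\ge U(z)-2\eps\log(x/\delta).
\]
Summing over the $N$ columns that occur in $Y'$, we have on the support of $\nu$
\begin{align*}
\frac1n\sum_p\ip{X_p}y^2&=z|y|^2-\ip yw^2-\ip y{Dy}\\
&\le zR+\rho^2(x-s-\delta^2)-(1-\delta)\ip y{Dy}+o(1).
\end{align*}
Under $\nu$, the density of $y$ is at most $(n/2\pi eR)^{n/2}e^{o(n)}$. A Gaussian integration over $\R^n$ gives
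\[
\frac2n\log\int e^{\frac12\sum_p\ip{X_p}y^2}d\nu\le zR+\rho^2(x-s-\delta^2)-\log R-1-\log(1-\delta)-\frac1n\log\det D+o(1).
\]
We divide by the normalizations, using \eqref{norm} and $(1-2\eps)c\le N/n\le2c$. By \eqref{ident} and \eqref{epssmall}, $n^{-1}$ times the logarithm of the likelihood ratio is at most
\[
\varphi_z(R)-\varphi_z(g(z))+(1-2\eps)\Big(\frac{\rho^2(x-s)}2-\ell_\theta(\beta)\Big)-\frac{\delta^2\rho^2}2+C_0\delta .
\]
If $\rho=0$, this equals $\Phi+C_0\delta$. If $\rho>0$, the first difference is $J_x(R_*)$ and the next term is at most $h_\theta((1-R_*)(x-s))$. This proves \eqref{LR}.

\emph{Step 4: crossing the level $x-\delta$.} Parametrize the path by $t\in[0,1]$, with $(\sqrt R,\rho)$ moving at constant speed. Fix $v$, and write $q_t$ for the density and $Q_t$ for the corresponding product law. Put $\lambda=\lmax(Y)$, $\lambda^-=\lmax(Y^-)$ and $F(t)=Q_t(\lambda\ge x-\delta)$.

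The support of $q_t$ does not depend on $t$. On it, the score $S_t=\partial_t\log q_t$ is bounded by a constant $C_1$ independent of $n,w,v$. Under $Q_t$, the variable $S_t(X_m)$ is centered and independent of $\lambda^-$. By exchangeability, for almost every $t$,
\[
F'(t)=(m-k)\,\E_{Q_t}\big[S_t(X_m)(1_{\lambda\ge x-\delta}-1_{\lambda^-\ge x-\delta})\big]\le C_1(m-k)\,Q_t(\lambda^-<x-\delta\le\lambda).
\]

Suppose that $\lambda\ge x-\delta$, and let $u$ be a top unit eigenvector of $Y$. If deleting $X_p$ brings the largest eigenvalue below $x-2\delta$, then $\ip{X_p}u^2/n>\lambda-x+2\delta$. The numbers $\ip{X_p}u^2/n$ add up to at most $\lambda$. So there are at most $\lambda/(\lambda-x+2\delta)\le x/\delta$ such indices $p$. By exchangeability again,
\[
(m-k)\,Q_t(\lambda\ge x-\delta,\ \lambda^-<x-2\delta)\le\frac x\delta F(t).
\]
With $\mathcal A=\{x-2\delta\le\lambda^-<x-\delta\}$, we obtain
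\[
F'(t)\le\frac{C_1x}\delta F(t)+C_1m\,Q_t(\mathcal A).
\]
Apply Gronwall's lemma and integrate over $v$. Writing $\QQ_t$ for $\QQ_{R,\rho}$ at time $t$, we get a constant $C_2$ such that
\[
\QQ_1(\lambda\ge x-\delta)\le C_2\Big(\QQ_0(\lambda\ge x-\delta)+m\int_0^1\QQ_t(\mathcal A)\,dt\Big).
\]

The left side tends to one, by \eqref{LR} applied to $\{\lambda<x-\delta\}$ at the end of the path. By \eqref{norm}, $\QQ_0(\lambda\ge x-\delta)\le e^{\delta m}p_w$. Since $\lambda^-\le\lambda$, we have $\PP(\mathcal A)\le p_w$, and \eqref{LR} gives
\[
\QQ_t(\mathcal A)\le e^{n(I(x,w)+C_0\delta)}p_w+e^{-n}.
\]
These three estimates imply \eqref{lower}, and Theorem \ref{thmLD} is proved. \qed

\subsection{Slower speeds}

We prove Theorem \ref{thmslow}, so now $k=\lceil v_n\rceil$. Lemma \ref{lemspike} of the Appendix applies to $Z$ with $o(n)$ given columns removed. Since $Z\succeq W_\omega W_\omega^T+Z'$, the lower bound follows by conditioning on $W_\omega$.

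For the upper bound we split a singular vector into a sparse part and a flat part, as in \cite{ALPT}. Choose $x'\in(\lambda_+,x)$ with $s(x')>s(x)-\delta$, and $\kappa>0$ with $(1-\kappa)\sqrt x\ge\sqrt{x'}+2\kappa$. Let $j=\lceil L_1^2v_n^2/n\rceil$, where $L_1$ is a large constant. Then $j\le k$ for large $n$. Let $\mathcal W$ be a $\kappa$-net of $S^{j-1}$ of size at most $(3/\kappa)^j$. Since $\sqrt n\le v_n=o(n)$,
\[
\log\Big(\binom mj|\mathcal W|\Big)=O\Big(\frac{v_n^2}n\log\frac n{v_n}\Big)=o(v_n).
\]
For $w\in\R^n$ define
\[
F_w=\max\Big\{\Big|t_0w+\frac1{\sqrt n}\sum_{p>j}t_pX_p\Big|:\ t_0^2+\sum_{p>j}t_p^2\le1,\ \max_{p>j}|t_p|\le j^{-1/2}\Big\}.
\]

If $\lmax(Z)\ge x$, there is a unit vector $t\in\R^m$ with $|\sum_pt_pX_p|\ge\sqrt{nx}$. Outside its $j$ largest coordinates, $|t_p|\le j^{-1/2}$. The convex hull of $\mathcal W$ contains the ball of radius $1-\kappa$. Hence, by convexity of the norm and exchangeability,
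\[
\PP(\lmax(Z)\ge x)\le\binom mj\sum_{\omega\in\mathcal W}\PP\big(F_{W_\omega}\ge(1-\kappa)\sqrt x\big).
\]
The event $|W_\omega|^2\ge s(x)-\delta$ has probability at most $\pi_n(s(x)-\delta)$.

Now let $w$ be deterministic with $|w|^2<s(x)-\delta$. We have $F_w^2\le\lmax(ww^T+Z)$, so $\PP(F_w\le\sqrt{x'})\to1$ uniformly in $w$, by Lemma \ref{lemspike}. The function $F_w$ is $n^{-1/2}$-Lipschitz in all the columns together, and $(nj)^{-1/2}$-Lipschitz in each one. Its variance is thus $O(1/n)$, and $\E F_w\le\sqrt{x'}+o(1)$. By \eqref{BL}, for large $n$,
\[
\PP\big(F_w\ge(1-\kappa)\sqrt x\big)\le e^{-\kappa\sqrt{nj}/C}\le e^{-\kappa L_1v_n/C}.
\]
It remains to take $L_1\ge C(L+1)/\kappa$. \qed

\section{Deviations of the support}

We first bound the probability of an outlier below the lower edge.

\begin{lemma}\label{lemmin}
Assume also that $c>1$ and $\sup_\theta\E\xi_\theta^4\le\mu_4$ for large $n$. For $0<x<\lambda_-$ and $\delta>0$,
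\[
\limsup_n\frac1n\log\PP(\lambda_{\min}(Z)\le x-\delta)\le-\min\Big(I_G(x),\frac1{2c\mu_4}\Big).
\]
\end{lemma}

\begin{proof}
Here $\sigma=-1$. On the event considered, some unit vector $u$ has $\ip u{\tilde Zu}\le x-\delta$. By \eqref{Omega} and Lemma \ref{lemtype} with $w=0$, we may work on $\Omega_n$ and fix the type $(r,\theta)$ of $u$. Let $\tau_0=\sqrt{2I_G(x)/\delta}$. By \eqref{traces} and \eqref{quad}, Lemma \ref{lemvol} applies with
\[
k=0,\qquad\psi(t)=e^{-t^2/2},\qquad T=-\tfrac12\big(\tau^2(x-\delta)+xg+1\big)-o(1).
\]
With $\beta=\tau^2r^2/(1+R)$, and using \eqref{ident} and \eqref{gauss}, it gives the exponent
\[
-\big(\varphi_x(R)-\varphi_x(g)\big)+\frac\beta2x(1+R)+c\log\E e^{-\beta\xi_\theta^2/2}-\frac{\delta\tau^2}2+o(1).
\]
For $R\le\tilde g$, equation \eqref{roots} yields $x(1+R)\le c-1-1/\tilde g<c-1$. Also $\log\E e^{-\beta\xi_\theta^2/2}\le-\beta/2+\mu_4\beta^2/8$. So the exponent is at most
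\[
-\big(\varphi_x(R)-\varphi_x(g)\big)-\Big(\frac\beta2-\frac{c\mu_4\beta^2}8\Big)-\frac{\delta\tau^2}2+o(1).
\]
Increase $\tau$ from $0$ until $R=\tilde g$, or $\beta=2/(c\mu_4)$, or $\tau=\tau_0$. The three subtracted terms are then nonnegative, and one of them equals $I_G(x)$ or $1/(2c\mu_4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsupp}]
(1) A $1/2$-net of $S^{n-1}$ with at most $5^n$ points and Markov's inequality at order $n$ give $\PP(|X|>20b\sqrt n)\le2^{-n}$. Let $X'$ be $X$ conditioned on $|X|\le20b\sqrt n$. It is log-concave, and $\|\ip{X'}\theta\|_{L^p}\le20b\sqrt p$ for all $p\ge2$. Its mean and covariance are exponentially close to $0$ and $I_n$.

Expanding the exponential moment of $\ip{X'}\theta^2$ gives $\ell_\theta(\beta)\le c\beta/2+C\beta^2+o(1)$ for $\beta\le1/C$, where $C=C(b,c)$ does not depend on $M$. Next, for independent copies $X_p'$, the vector $\sum_p\omega_p(X_p'-\E X')$ is log-concave, has the covariance of $X'$, and is sub-Gaussian with a constant depending only on $b$. We put it in isotropic position and apply \eqref{GM}. Altogether there is $\kappa=\kappa(b,c)>0$ such that, for every $\eps$ and $M$ and all large $n$,
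\begin{equation}\label{two}
\inf_\theta h_\theta(c+1/8)\ge\kappa,\qquad\sup_\omega\PP\big(|W_\omega|^2>1+\sqrt c/2\big)\le e^{-\kappa n}.
\end{equation}

As $x\downarrow\lambda_+$, we have $I_G(x)\to0$ and $\tilde g\to1/(1+\sqrt c)$, so that
\[
(1-\tilde g)\big(x-1-\sqrt c/2\big)\to c+\frac c{2(1+\sqrt c)}\ge c+\frac14 .
\]
Take $x$ so close to $\lambda_+$ that the left side exceeds $c+1/8$ and $I_G(x)\le\kappa$. Suppose $|w|^2\le1+\sqrt c/2$. In \eqref{defI}, the second term is then at least $\kappa$ if $R\le\tilde g$, and the first equals $I_G(x)$ otherwise. So $I(x,w)=I_G(x)$. By \eqref{two},
\[
e^{-nI_G(x)}\le e^{-n\mathcal I_n^{\eps,M}(x)}\le2e^{-nI_G(x)}.
\]
Theorem \ref{thmLD} and the continuity of $I_G$ now give, for all small $t>0$,
\[
\tfrac1n\log\PP(\lmax(Z)\ge\lambda_++t)\to-I_G(\lambda_++t).
\]

On $\Omega_n$, for large $n$, every point of $[\lambda_-,\lambda_+]$ is at distance less than $t$ from the spectrum. It thus remains to consider the event $\lambda_{\min}(Z)\le\lambda_--t$. It is empty if $c=1$. If $c>1$, Lemma \ref{lemmin} with $\mu_4=16b^4$ bounds its probability by $e^{-nI_G(\lambda_--t)+o(n)}$ for small $t$. Finally,
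\[
I_G(\lambda_\pm\pm t)=\int_0^t\frac{\sqrt{r(r+4\sqrt c)}}{2(\lambda_\pm\pm r)}\,dr ,
\]
so $I_G(\lambda_--t)\ge I_G(\lambda_++t)$ and the upper edge dominates.

(2) We work along a subsequence on which $b_n\to\infty$. Borell's inequality states that $\|\xi\|_{L^q}\le C(q/p)\|\xi\|_{L^p}$ for log-concave $\xi$ and $q\ge p\ge1$, with $C$ universal. Choose $\theta$ and $q\le n$ attaining $b_n$, and let $p=\max(2,q/b_n)=o(n)$. Then $\|\xi_\theta\|_{L^p}\ge\sqrt{b_np}/C$. By the Paley--Zygmund inequality and Borell's inequality between $p$ and $2p$,
\[
\PP\big(\xi_\theta^2\ge b_np/(4C^2)\big)\ge e^{-C'p}.
\]
Fix $x$. If this event occurs for the first $j=\lceil4C^2xn/(b_np)\rceil\le m$ columns, then $\lmax(Z)\ge x$. This has probability at least $e^{-C'pj}$, and $pj\le4C^2xn/b_n+p=o(n)$.
\end{proof}

\section{Appendix}

\subsection{Concentration of measure}

We use two known inequalities. The first is due to Bobkov and Ledoux \cite{BL}. Under Hypothesis \ref{H3}, let $F(X_1,\dots,X_m)$ be $\alpha$-Lipschitz for the Euclidean norm and $\beta$-Lipschitz in each $X_p$. Then, with $C=C(C_P)$ and for $t\ge0$,
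\begin{equation}\label{BL}
\PP(F\ge\E F+t)\le\exp\big(-C^{-1}\min(t/\beta,\,t^2/\alpha^2)\big).
\end{equation}
The second is due to Gu\'edon and Milman \cite[Theorem 1.1]{GM}. Let $V\in\R^n$ be centered, isotropic and log-concave, with $\|\ip V\theta\|_{L^p}\le b\sqrt p$ for all $p\ge2$ and $\theta\in S^{n-1}$. Then, with $C=C(b)$ and for $t\ge0$,
\begin{equation}\label{GM}
\PP\big(\big||V|-\sqrt n\big|\ge t\sqrt n\big)\le C\exp\big(-n\min(t^4,t)/C\big).
\end{equation}

\begin{lemma}\label{lemsuper}
Under Hypotheses \ref{H1} and \ref{H2}, \eqref{Omega} holds for some sequence $\kappa_n\to0$.
\end{lemma}

\begin{proof}
Fix $z$ with $\Im z>0$. For a deterministic $B\succeq0$ let $A=(B-z)^{-1}$ and
\[
\Delta_B=\Tr(B+XX^T/n-z)^{-1}-\Tr A=-\frac{X^TA^2X/n}{1+X^TAX/n}.
\]
Then $|\Delta_B|\le1/\Im z$. Both $1+X^TAX/n$ and $1+\Tr A/n$ have modulus at least $\Im z/|z|$. Hypothesis \ref{H2} therefore gives $\sup_B\Var\Delta_B\to0$.

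Reveal the columns one at a time. The martingale increments of $\Tr(Z-z)^{-1}$ are bounded, and their conditional variances are $o(1)$ uniformly. If $H$ is the real or imaginary part of this trace, it follows that $\E e^{t(H-\E H)}\le e^{o(n)}$ for each fixed real $t$. Hence $n^{-1}\log\PP(|H-\E H|\ge\kappa n)\to-\infty$ for each $\kappa>0$.

Under our hypotheses $\mu_Z\to\mu_c$ weakly almost surely \cite[Theorem 3.3]{Ya}, which identifies the limit of $\E H/n$. Since $\mu_c$ has no atoms, closeness of the Stieltjes transforms at finitely many suitable points forces $d_K(\mu_Z,\mu_c)\le\kappa$. So this inequality fails with superexponentially small probability.

The probability that at least $\kappa n$ columns have $|X_p|^2>2n$ is at most $2^m\PP(|X|^2>2n)^{\kappa n}$, which is also superexponentially small. The rank inequality $d_K(\mu_Z,\mu_{\tilde Z})\le\operatorname{rank}(Z-\tilde Z)/n$ and a diagonal choice of $\kappa_n$ finish the proof.
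\end{proof}

\subsection{Perturbations of rank one}

The next lemma is the usual outlier transition, see \cite{BN}, in our setting.

\begin{lemma}\label{lemspike}
Assume Hypotheses \ref{H1} and \ref{H3}. Let $x>\lambda_+$ and let $w_n$ be deterministic. Then $\PP(\lmax(w_nw_n^T+Z)\ge x)$ tends to $1$ if $\liminf|w_n|^2>s(x)$, and to $0$ if $\limsup|w_n|^2<s(x)$.
\end{lemma}

\begin{proof}
Chafa\"\i\ and Tikhomirov \cite{CT} prove that $\lmax(Z)\to\lambda_+$ in probability under Hypothesis \ref{H1} and the following condition. There are functions $f_1\le1$ and $f_2$ tending to zero at infinity such that, for all orthogonal projections $P$ of rank $r\ge1$ and all $t\ge f_1(r)r$,
\[
\PP(|PX|^2-r\ge t)\le f_2(r)r/t^2 .
\]
By \eqref{BL} applied to $|PX|$, the left side is at most $Ce^{-t^{1/3}/C}$ when $t\ge r^{3/4}$. So the condition holds with $f_1(r)=r^{-1/4}$ and $f_2(r)=C'/r$.

Let $\theta=\theta_n$ be deterministic unit vectors, $\Im z>0$, $A=(Z-z)^{-1}$, and let $A_p$ be the resolvent with $X_p$ removed. Then
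\[
1+z\,\theta^TA\theta=\frac1n\sum_p\frac{(\theta^TA_pX_p)\ip{X_p}\theta}{1+X_p^TA_pX_p/n}.
\]
The denominators are bounded away from zero. They converge in probability to $1+\mathfrak m$, where $\mathfrak m=\int(t-z)^{-1}\mu_c(dt)$. The marginals of $X$ have bounded fourth moments, so the numerators are bounded in $L^2$, and $\theta^T(A-A_p)\theta$ is $O(1/n)$ in $L^2$. The $p$-th numerator has mean $\E\,\theta^TA_p\theta$. Hence
\[
\E\,\theta^TA\theta\to\Big(\frac c{1+\mathfrak m}-z\Big)^{-1}=\mathfrak m ,
\]
and $\Var\theta^TA\theta=O(1/n)$ by the Efron--Stein inequality.

The spectral measure of $Z$ at $\theta$ thus converges to $\mu_c$ in probability. Together with $\lmax(Z)\to\lambda_+$, this gives $\ip\theta{(x-Z)^{-1}\theta}\to g(x)=1/s(x)$ in probability. Finally, when $x>\lmax(Z)$, we have $\lmax(ww^T+Z)\ge x$ if and only if $\ip w{(x-Z)^{-1}w}\ge1$.
\end{proof}

\subsection{Examples}\label{secex}

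\emph{Gaussian marginals.} Suppose that $\xi_\theta$ converges in law to $G$ uniformly in $\theta$. This holds for all rotation invariant laws satisfying Hypotheses \ref{H1} and \ref{H2}. As $n\to\infty$ and then $M\to\infty$, $\ell_\theta(\beta)$ tends to $-\frac c2\log(1-\beta)$ locally uniformly on $[0,1)$. By convexity, $h_\theta(a)$ tends to $\frac12(a-c-c\log(a/c))1_{a\ge c}$, uniformly for $a\le x$. With this limit in \eqref{defI}, the best $\theta$ is parallel to $w$.

Put $s=|w|^2<x$. On $[g,\tilde g]$, the derivative in $R$ of the expression to be minimized is
\[
\tfrac12\min\Big(x-\frac1R-\frac c{1-R},\ s-\frac1R\Big).
\]
So the minimum over $[0,1]$ is $I_G(x)$ if $s\le1/\tilde g$, it is $0$ if $s\ge1/g$, and in between it is attained at $R=1/s$. Differentiating in $s$, we find that $I(x,w)$ may be replaced in Theorem \ref{thmLD} by
\[
I_*(x,|w|^2),\qquad I_*(x,s)=\frac12\int_{s\wedge x}^x\Big(1-\frac1t-\frac c{x-t}\Big)_+dt .
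\]

\emph{Scale mixtures.} Let $X=\sqrt\varrho\,\gamma$, with $\varrho\ge0$ independent of $\gamma$, $\E\varrho=1$, and $\varrho\to1$ in probability. Then $|W_\omega|^2$ has the law of $(\sum_p\omega_p^2\varrho_p)|\gamma|^2/n$, which is at most $(\max_p\varrho_p)|\gamma|^2/n$. Up to a factor $k$, the supremum over $\omega$ is therefore attained at a coordinate vector. If $|X|^2/n$ satisfies a large deviation principle at speed $n$ with a good rate function $K$, Varadhan's lemma gives, for all $x>\lambda_+$,
\[
\lim_{n\to\infty}\frac1n\log\PP(\lmax(Z)\ge x)=-\inf_s\{K(s)+I_*(x,s)\}.
\]

\emph{The restriction $t<t_0$ is needed.} For $0<\alpha<1$, let $X$ have density proportional to
\[
\exp\big(-\tfrac\alpha2|y|^2-(1-\alpha)\sqrt n\,|y|\big).
\]
This law is rotation invariant and uniformly log-concave. By Laplace's method it is isotropic after a dilation by $1+o(1)$, and for $x>1$
\[
-\tfrac1n\log\PP(|X|^2\ge xn)\to\tfrac\alpha2(x-1)+(1-\alpha)(\sqrt x-1)-\tfrac12\log x .
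\]
Since $\lmax(Z)\ge|X_1|^2/n$ and $I_G(x)\sim x/2$ as $x\to\infty$, distant outliers are exponentially more likely than in the Gaussian case.

\begin{thebibliography}{99}

\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, \emph{Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles}, J. Amer. Math. Soc. \textbf{23} (2010).

\bibitem{Au} F. Augeri, \emph{Large deviations principle for the largest eigenvalue of Wigner matrices without Gaussian tails}, Electron. J. Probab. \textbf{21} (2016).

\bibitem{AGH} F. Augeri, A. Guionnet, J. Husson, \emph{Large deviations for the largest eigenvalue of sub-Gaussian matrices}, arXiv:1911.10591.

\bibitem{BX} Z. Bao, X. Xu, \emph{Extreme eigenvalues of log-concave ensemble}, arXiv:2212.11634.

\bibitem{BN} F. Benaych-Georges, R. R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. \textbf{227} (2011).

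\bibitem{BKL} P. Bizeul, B. Klartag, J. Lehec, \emph{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture}, arXiv:2610.05474.

\bibitem{BL} S. Bobkov, M. Ledoux, \emph{Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution}, Probab. Theory Related Fields \textbf{107} (1997).

\bibitem{CT} D. Chafa\"\i, K. Tikhomirov, \emph{On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence}, Probab. Theory Related Fields \textbf{170} (2018).

\bibitem{CD} S. Chatterjee, A. Dembo, \emph{Nonlinear large deviations}, Adv. Math. \textbf{299} (2016).

\bibitem{CL} G. Chen, X. Lyu, \emph{Tracy--Widom law for sample covariance matrices under quadratic form concentration}, arXiv:2610.41416.

\bibitem{CDG} N. Cook, R. Ducatez, A. Guionnet, \emph{Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices}, arXiv:2302.14823.

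\bibitem{El} R. Eldan, \emph{Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations}, Geom. Funct. Anal. \textbf{28} (2018).

\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette, Z. Wang, \emph{Anisotropic local law for non-separable sample covariance matrices}, arXiv:2602.17960.

\bibitem{GM} O. Gu\'edon, E. Milman, \emph{Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures}, Geom. Funct. Anal. \textbf{21} (2011).

\bibitem{GH} A. Guionnet, J. Husson, \emph{Large deviations for the largest eigenvalue of Rademacher matrices}, Ann. Probab. \textbf{48} (2020).

\bibitem{GR} A. Guionnet, K. Richard, \emph{Support convergence for the spectrum of Wishart matrices with correlated entries}, arXiv preprint (2014).

\bibitem{HM} J. Husson, B. McKenna, \emph{Large deviations for the largest eigenvalue of generalized sample covariance matrices}, arXiv:2302.02847.

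\bibitem{KP} E. Katzav, I. P\'erez Castillo, \emph{Large deviations of the smallest eigenvalue of the Wishart--Laguerre ensemble}, arXiv:1005.5058.

\bibitem{Kl} B. Klartag, \emph{Logarithmic bounds for isoperimetry and slices of convex sets}, Ars Inveniendi Analytica (2023).

\bibitem{MFM} R. Ma, Z. Fan, T. Misiakiewicz, \emph{Tracy--Widom--Airy statistics at each spectral edge for sample covariance matrices with non-linear data}, arXiv:2612.21535.

\bibitem{MV} S. Majumdar, M. Vergassola, \emph{Large deviations of the maximum eigenvalue for Wishart and Gaussian random matrices}, Phys. Rev. Lett. \textbf{102} (2009).

\bibitem{MP} V. Marchenko, L. Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR Sbornik \textbf{1} (1967).

\bibitem{PP} A. Pajor, L. Pastur, \emph{On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution}, Studia Math. \textbf{195} (2009).

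\bibitem{Ya} P. Yaskov, \emph{The necessary and sufficient conditions in the Marchenko--Pastur theorem}, arXiv:1511.02711.

\end{thebibliography}
\end{document}
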